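\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[title]{appendix}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}

\title{\textbf{The Limits of Downward Diversity Bias:\\ Exact Monotonicity Thresholds for Vendi and RKE Scores}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel-entropy scores such as Vendi and RKE are widely used to measure the diversity of generated data. Farnia, Jalali and Ospanov proved that the expected \emph{logarithm} of the Vendi score is nondecreasing in the sample size, and proposed this finite-sample effect as a source of diversity bias in generative models. We determine how far their result extends over all orders $\alpha\in(0,\infty)$ and all powers of the Vendi score. For i.i.d.\ samples, the expected order-$\alpha$ score is nondecreasing for every normalized kernel and every distribution if and only if $\alpha\le3/2$. For its logarithm, the condition is $\alpha\le2$. Thus the usual Vendi score is itself monotone and biased downward, and so are its positive powers up to the sharp exponent $2.2767\ldots$. RKE, in contrast, can be biased upward and decrease with the sample size, already for two points and a Gaussian kernel. We also find the exact thresholds for i.i.d.\ batches with arbitrary dependence inside a batch: the guarantee for Vendi holds for batches of two and fails for batches of three. Since these scores are generally not concave, the earlier argument by Jensen's inequality does not apply. We prove instead a sharp matrix inequality that gives concavity along low-rank directions.
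\end{abstract}

\section{Introduction}

The diversity of a generative model is often evaluated through the spectrum of a kernel matrix of its samples. The Vendi score \citep{friedman} is the exponential of the Shannon entropy of the normalized spectrum, and the RKE score \citep{jalali} is its order-two R\'enyi counterpart. Both belong to a family indexed by an order $\alpha$ \citep{pasarkar}, and both are read as effective numbers of modes.

\citet{farnia} observed that generated samples tend to score below real data, and suggested a statistical explanation: a finite training set is already less diverse, on average, than its population. Their abstract presents growth with the sample size as a property of the expected entropy-based scores, and their Vendi curves show arithmetic means of the score. The statement they prove, their Proposition~1, concerns the \emph{logarithm} of the order-one score, which is concave. The Vendi score is not concave, and neither is RKE or its logarithm. Exponentiation turns sampling fluctuations into an upward bias, which competes with the downward bias of the entropy. The proposition does not say which effect wins.

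In this work, we settle this question for every order and every power of the score. Consider the expected $\beta$-th power of the order-$\alpha$ score, with the sign reversed for $\beta<0$ and with $\beta=0$ standing for the logarithm. For i.i.d.\ samples, it is nondecreasing in the sample size for all normalized kernels and distributions if and only if
\begin{equation}\label{eq:intro}
\beta\ \le\ \frac{1-\alpha}{\alpha}+\frac1\alpha\,\inf_{t>0}\left(\frac{(\alpha-1)\cosh t}{\sinh((\alpha-1)t)}\right)^{2},
\end{equation}
where the ratio is $\cosh(t)/t$ at $\alpha=1$. The first term is exactly the range of concavity. The second term is the additional range, and it is positive for all $\alpha\le2$. Whenever \eqref{eq:intro} fails, there is a two-point distribution whose expected curve eventually decreases, and approaches the population value from above.

For the score itself, \eqref{eq:intro} gives the critical order $3/2$, which separates Vendi from RKE. For the logarithm it gives the critical order $2$. Our main theorem also covers samples drawn in dependent batches, and the thresholds fall to the range of concavity as the batch size grows.

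The proof rests on the fact that moving weight from one sample to another changes the kernel covariance by a matrix of rank at most two. We show that the scores remain concave along such directions well after they have ceased to be concave in general. The main difficulty is that the direction need not commute with the covariance. We resolve it by comparing any such pair of matrices with a commuting pair that has only two spectral levels.

\section{Related Works}

\paragraph{Finite-sample behavior of kernel-entropy scores.}
The closest result is Proposition~1 of \citet{farnia}, which is the case $\alpha=1$, $\beta=0$ above. \citet{wu} extended monotonicity and downward bias to conditional von Neumann entropy, again on the logarithmic scale and through concavity. \citet{ospanov} studied the convergence of Vendi and RKE scores to their population values. \citet{bilmes} studied log-Vendi, under a suitable normalization, as a monotone submodular set function. That is a different property from monotonicity of the expected score.

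\paragraph{Concavity and bias of entropies.}
For the discrete kernel, the scores are the diversity numbers of \citet{hill}, and the downward bias of empirical Shannon entropy is classical \citep{miller,paninski}. Concavity of the matrix functionals for $\beta\le(1-\alpha)/\alpha$ is known; see \citet{hu}. \citet{benbassat} showed that R\'enyi entropy on \emph{two} symbols remains concave up to order two. Our order-one thresholds are reciprocals of the maximal variances of surprisal computed by \citet{reeb}. Their inequality depends on the dimension, whereas ours depends only on the rank of a direction. We are not aware of an earlier proof of the sharp monotonicity range, even for the discrete kernel on arbitrary alphabets.

\paragraph{Exchangeability and restricted concavity.}
The symmetrization that takes us from concavity to monotonicity follows \citet{marshall}; see also \citet{mattei} on the monotonicity of ensemble losses. Concavity along exchanges of two coordinates is a central tool in pipage rounding, and \citet{harvey} proved it for certain matrix functions. \citet{frenkel} used matrix pencils to express quantum entropies through scalar integrals, an idea related to our reduction. Our contribution is the sharp low-rank inequality and the classification that follows from it.

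\section{Preliminaries}

\subsection{Kernel Covariances and Sampling Model}
A kernel is \emph{normalized} if $k(x,x')=\langle\phi(x),\phi(x')\rangle$ for a measurable map $\phi$ into the unit sphere of a separable real Hilbert space. A \emph{density operator} is a positive semidefinite operator of trace one.

A \emph{batch} of size $r\ge1$ is a random tuple $B=(X^1,\ldots,X^r)$ with any joint law. For i.i.d.\ batches $B_1,B_2,\ldots$, put
\[
Z(B)=\frac1r\sum_{j=1}^r\phi(X^j)\phi(X^j)^\top,\qquad
\widehat C_n=\frac1n\sum_{i=1}^nZ(B_i),\qquad
\widetilde C=\E Z(B).
\]
The nonzero eigenvalues of $\widehat C_n$ are those of the kernel matrix of the $nr$ samples, divided by $nr$. The case $r=1$ is ordinary i.i.d.\ sampling, as in \citet{farnia}. Larger $r$ allows for samplers that make the members of a batch interact, such as particle guidance \citep{corso}.

\subsection{Vendi Scores and Their Powers}
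For a density operator $C$ and $0<\alpha<\infty$, define
\[
H_\alpha(C)=\frac{\log\Tr C^\alpha}{1-\alpha},\qquad H_1(C)=-\Tr(C\log C),\qquad V_\alpha(C)=e^{H_\alpha(C)}.
\]
Then $V_1$ is the Vendi score and $V_2$ is RKE. For $\beta\in\mathbb R$, let
\[
f_{\alpha,\beta}(C)=\frac{V_\alpha(C)^\beta-1}{\beta},\qquad f_{\alpha,0}(C)=H_\alpha(C),\qquad S_n=\E f_{\alpha,\beta}(\widehat C_n).
\]
For every $\beta$, the function $f_{\alpha,\beta}$ increases with the score. If a population score is infinite, we interpret $f_{\alpha,\beta}$ as a limit.

Throughout, $\theta=\alpha-1$ and $\sigma(t)=\sinh(\theta t)/\theta$, with $\sigma(t)=t$ when $\theta=0$. The thresholds are
\begin{equation}\label{eq:threshold}
m_r(\alpha)=\inf_{t>0}\left(\frac{\cosh t}{\sigma\bigl(t+\frac12\log r\bigr)}\right)^2,\qquad
\beta_r(\alpha)=\frac{1-\alpha+m_r(\alpha)}{\alpha}.
\end{equation}

\section{Exact Thresholds for Finite-Sample Diversity Bias}

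\subsection{Classical background: what concavity gives}
The covariance $\widehat C_{n+1}$ is the average of its $n+1$ leave-one-out versions. Jensen's inequality therefore gives $S_n\le S_{n+1}$ whenever $f_{\alpha,\beta}$ is concave. In unrestricted dimension this is the case exactly when $\beta\le(1-\alpha)/\alpha$ (see Section~\ref{sec:lowrank}). The argument thus covers the score for $\alpha\le1/2$ and its logarithm for $\alpha\le1$. It covers no positive power of the usual Vendi score.

\subsection{From log-Vendi to all orders and powers}

\begin{theorem}[Exact monotonicity threshold]\label{thm:main}
Let $0<\alpha<\infty$, $\beta\in\mathbb R$, and let $r\ge1$ be an integer.

\emph{(i)} If $\beta\le\beta_r(\alpha)$, then for every normalized kernel, every law of a batch of size $r$, and every $n\ge1$,
\[
S_n\ \le\ S_{n+1}\ \le\ f_{\alpha,\beta}(\widetilde C).
\]

\emph{(ii)} Suppose $\beta>\beta_r(\alpha)$. Take any normalized kernel whose Gram matrices on $r+1$ points can be arbitrarily close to the identity. Then there are a law supported on two batches and a constant $c>0$ such that, as $n\to\infty$,
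\[
S_n-S_{n+1}\sim\frac{c}{n^2},\qquad S_n-f_{\alpha,\beta}(\widetilde C)\sim\frac cn.
\]
\end{theorem}

All proofs are given in the Appendix. Part (ii) applies to the Gaussian kernel on $\mathbb R^d$ for any $d$ and any bandwidth, and to the cosine kernel in dimension at least $r+1$.

Call a score \emph{universally monotone} if its expectation is nondecreasing in $n$ for every normalized kernel and every law. Call it \emph{universally biased downward} if its expectation never exceeds its population value. Theorem~\ref{thm:main} shows that these two properties coincide for $f_{\alpha,\beta}$, so the following corollaries hold for both.

\begin{corollary}[Independent samples]\label{cor:iid}
Let $r=1$.
\begin{enumerate}
\item The score $V_\alpha$ is universally monotone if and only if $\alpha\le3/2$.
\item Its logarithm is universally monotone if and only if $\alpha\le2$.
\item For $\beta>0$, the power $\mathrm{Vendi}^\beta$ is universally monotone if and only if
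\[
\beta\le\min_{t>0}\,(\cosh(t)/t)^2=2.2767\ldots.
\]
\item Although $\log\mathrm{RKE}$ is universally monotone, no positive power of $\mathrm{RKE}$ is.
\end{enumerate}
\end{corollary}

In particular, a generator that reproduces the empirical law of its i.i.d.\ training set has, in expectation, no more Vendi diversity than the population. The same statement for RKE is false.

\begin{corollary}[Dependent batches]\label{cor:batch}
The Vendi score is universally monotone in the number of batches if and only if $r\le2$. The logarithm of RKE is universally monotone in the number of batches if and only if $r=1$.
\end{corollary}

\section{Concavity along Low-Rank Directions}\label{sec:lowrank}

The following property explains the thresholds in \eqref{eq:threshold}.

\begin{proposition}[Low-rank concavity]\label{prop:concave}
The function $f_{\alpha,\beta}$ is concave on every segment $[C_0,C_1]$ of finite-rank density operators for which $C_1-C_0$ has at most $r$ positive and at most $r$ negative eigenvalues, counted with multiplicity, if and only if $\beta\le\beta_r(\alpha)$.
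\end{proposition}

The ranks of $C_0$ and $C_1$ are unrestricted. Since $m_r(\alpha)\to0$ as $r\to\infty$, the proposition also recovers the exact range $\beta\le(1-\alpha)/\alpha$ of full concavity. For $r=1$, it says that concavity for a coin, that is, for $x\mapsto f_{\alpha,\beta}(\diag(x,1-x))$, implies concavity under every transfer of weight between two samples, for every normalized kernel.

\paragraph{Reduction to two spectral levels.}
Let $u(x)=(x^\theta-1)/\theta$, with $u=\log$ when $\theta=0$. Let $C$ be a positive definite density matrix, and let $\Delta$ be symmetric and traceless, with positive and negative parts $\Delta_+$ and $\Delta_-$. The second derivative of $f_{\alpha,\beta}$ along $\Delta$ is determined by
\begin{equation}\label{eq:TGJ}
T=\Tr C^\alpha,\qquad G=\Tr\bigl(\Delta\,u(C)\bigr),\qquad
J=\frac{d}{d\varepsilon}\Tr\bigl(\Delta\,u(C+\varepsilon\Delta)\bigr)\Big|_{\varepsilon=0}.
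\end{equation}

\begin{lemma}[Two-level comparison]\label{lem:two}
Let $0<\alpha\le2$. Suppose that $\Delta_+$ and $\Delta_-$ each have trace one and rank at most $r$. Then there are real numbers $a_\pm>0$ and $r_\pm\in[1,r]$ such that
\[
G=u(a_+)-u(a_-),\qquad
J\ge\frac{a_+^{\alpha-2}}{r_+}+\frac{a_-^{\alpha-2}}{r_-},\qquad
T\ge r_+a_+^\alpha+r_-a_-^\alpha.
\]
\end{lemma}

The right-hand sides are the values for a diagonal matrix with eigenvalues $a_\pm$ of multiplicities $r_\pm$, when mass moves uniformly from one level to the other. The lemma reduces Proposition~\ref{prop:concave} to a scalar inequality.

\paragraph{Subsampling and reweighting.}
A probability vector $w$ \emph{majorizes} $w'$ if, for every $j$, the sum of the $j$ largest entries of $w$ is at least the corresponding sum for $w'$.

\begin{proposition}[More even weights are better on average]\label{prop:schur}
Let $\beta\le\beta_r(\alpha)$, and let $B_1,\ldots,B_N$ be exchangeable batches of size $r$. If $w$ and $w'$ are deterministic probability vectors and $w$ majorizes $w'$, then
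\[
\E f_{\alpha,\beta}\Bigl(\sum_iw_iZ(B_i)\Bigr)\le\E f_{\alpha,\beta}\Bigl(\sum_iw'_iZ(B_i)\Bigr).
\]
\end{proposition}

A random permutation of a fixed dataset is exchangeable. Hence, for every dataset, the mean Vendi score over its subsets of size $n$ is nondecreasing in $n$. This is the quantity estimated by subsampling curves such as those of \citet{farnia}. The proposition also shows that a reweighting of i.i.d.\ samples can raise the expected Vendi score only if the weights depend on the data, as they do in the post-hoc projection of that work.

\section{Numerical Examples}

The values in this section are evaluations of explicit formulas.

\paragraph{Thresholds.}
The table lists the largest exponent $\beta$ for which monotonicity is universal.
\begin{center}
\begin{tabular}{lccccc}
\toprule
Order $\alpha$ & $1/2$ & $1$ (Vendi) & $3/2$ & $2$ (RKE) & $>2$\\
\midrule
Reached by concavity & $1$ & $0$ & $-1/3$ & $-1/2$ & $(1-\alpha)/\alpha$\\
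Exact, for $r=1$ & $5$ & $2.2767\ldots$ & $1$ & $0$ & $(1-\alpha)/\alpha$\\
\bottomrule
\end{tabular}
\end{center}
For batches, $\beta_2(1)\approx1.313$, $\beta_3(1)\approx0.977$, and $\beta_r(2)=(1/r-1)/2$.

\paragraph{A decreasing RKE curve.}
Take two orthogonal features with probabilities $x$ and $1-x$, and put $v=x(1-x)$. Summing over the binomial counts gives
\[
\E V_2(\widehat C_4)=1+\tfrac{12}5v+\tfrac65v^2,\qquad
\E V_2(\widehat C_5)=1+\tfrac{40}{17}v+\tfrac{480}{221}v^2,\qquad
V_2(\widetilde C)=\frac1{1-2v}.
\]
At $x=0.98$ these are approximately $1.0475$, $1.0470$ and $1.0408$. The expected score falls when a fifth sample is added, and both values exceed the population score.

\paragraph{Vendi with batches of three.}
Let a batch consist of three copies of one point with probability $x$, and of three other points otherwise, with all four features orthogonal. As a function of $x$, the population Vendi score $g$ satisfies
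\[
\frac{g''(x)}{g(x)}=\log^2\frac{3x}{1-x}-\frac1{x(1-x)}.
\]
At $x=0.85$ this is approximately $0.184>0$. By the proof of Theorem~\ref{thm:main}(ii), the expected Vendi score is then eventually decreasing.

\section{Conclusion}

We determined all orders, powers and batch sizes for which Vendi scores are universally monotone in expectation. With independent samples, the downward bias identified by \citet{farnia} holds for the Vendi score itself and for the logarithm of RKE, but it can reverse for RKE. Our results concern the sign of the bias. The upward bias in our counterexamples is of order $1/n$, so they do not conflict with the large gaps measured on image benchmarks. How much of those gaps is caused by finite training data remains a separate question.

\begin{appendices}
\section{Proofs}

\subsection{Derivatives and integral formulas}

Let $C$ be positive definite with eigenvalues $\lambda_i$. In an eigenbasis of $C$, define for symmetric matrices
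\[
\langle A,A'\rangle_C=\sum_{i,j}\frac{u(\lambda_i)-u(\lambda_j)}{\lambda_i-\lambda_j}\,A_{ij}A'_{ij},
\]
where the quotient means $u'(\lambda_i)$ if $\lambda_i=\lambda_j$. This is an inner product because $u'>0$. The Daleckii--Krein formula for the derivative of a matrix function \citep[Chapter~V]{bhatia} says that $J=\langle\Delta,\Delta\rangle_C$. Since $\langle A,C\rangle_C=\Tr(AC^\theta)$, Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
\bigl(\Tr(AC^\theta)\bigr)^2\le\langle A,A\rangle_C\,\Tr C^\alpha.
\end{equation}
This inequality does not require $\Tr C=1$.

Now let $C$ and $\Delta$ be as in \eqref{eq:TGJ}. Along $C+\varepsilon\Delta$ we have $T'=\alpha\theta G$ and $G'=J$. Hence
\[
H_\alpha'=-\frac{\alpha G}{T},\qquad H_\alpha''=-\frac{\alpha J}{T}+\frac{\alpha^2\theta G^2}{T^2}.
\]
These formulas also hold at $\alpha=1$, where $T=1$. Using $f_{\alpha,\beta}''=V_\alpha^\beta\bigl(H_\alpha''+\beta(H_\alpha')^2\bigr)$ and $\alpha\theta=\theta^2+\theta$, we obtain
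\begin{equation}\label{eq:second}
f_{\alpha,\beta}''=-\frac{\alpha V_\alpha^\beta}{T^2}\Bigl[\,TJ-\theta^2G^2-(\alpha\beta+\theta)G^2\Bigr].
\end{equation}
Note that $\beta\le\beta_r(\alpha)$ is equivalent to $\alpha\beta+\theta\le m_r(\alpha)$.

For $0<\alpha<2$, let $d\nu(s)=\frac{\sin\pi\theta}{\pi\theta}\,s^\theta\,ds$ on $(0,\infty)$, with $d\nu=ds$ if $\theta=0$. The beta integral gives, for $x>0$,
\begin{equation}\label{eq:integrals}
x^{\alpha-2}=\int\frac{d\nu}{(x+s)^2},\qquad
u(x)=\int\Bigl(\frac1{1+s}-\frac1{x+s}\Bigr)d\nu.
\end{equation}
With $R=(C+sI)^{-1}$, it follows that
\begin{equation}\label{eq:resolvent}
G=-\int\Tr(\Delta R)\,d\nu,\qquad
\langle A,A\rangle_C=\int\Tr(ARAR)\,d\nu.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:two}}

We will construct positive numbers $a_\pm,J_\pm,T_\pm$ with
\begin{gather}
G=u(a_+)-u(a_-),\qquad J=J_++J_-,\qquad T\ge T_++T_-,\label{eq:split}\\
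J_\pm\ge a_\pm^{\alpha-2}/r,\qquad T_\pm\ge a_\pm^\alpha,\qquad T_\pm J_\pm\ge a_\pm^{2\theta}.\label{eq:three}
\end{gather}
The lemma then follows with $r_\pm=\max\{1,a_\pm^{\alpha-2}/J_\pm\}$. Indeed, the first inequality in \eqref{eq:three} gives $r_\pm\le r$, the definition gives $J_\pm\ge a_\pm^{\alpha-2}/r_\pm$, and the other two inequalities give $T_\pm\ge r_\pm a_\pm^\alpha$.

Let $C_\pm$ be the compression of $C$ to the range of $\Delta_\pm$. We regard $\Delta_\pm$ as an operator on that range when convenient. For $\alpha\ge1$, every unit vector $e$ satisfies $(e^\top Ce)^\alpha\le e^\top C^\alpha e$. Summing over eigenbases of $C_+$ and $C_-$, which are orthogonal to each other, gives
\begin{equation}\label{eq:pinch}
\Tr C_+^\alpha+\Tr C_-^\alpha\le T\qquad(\alpha\ge1).
\end{equation}

If $\alpha=2$, take $a_\pm=\Tr(\Delta_\pm C_\pm)\le\|C_\pm\|$, $J_\pm=\Tr\Delta_\pm^2$ and $T_\pm=\Tr C_\pm^2$. Then \eqref{eq:split} and \eqref{eq:three} follow from \eqref{eq:pinch} and Cauchy--Schwarz.

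From now on, $0<\alpha<2$. We construct the quantities with subscript $+$. Those with subscript $-$ are obtained by replacing $\Delta$ with $-\Delta$.

\paragraph{Step 1: a differential inequality.}
For $s\ge0$, let $M=R^{1/2}\Delta R^{1/2}$. Let $w_i$ be an orthonormal eigenbasis of $M$ with eigenvalues $\mu_i$, and put $\mathcal I=\{i:\mu_i>0\}$. Matrix entries below refer to this basis, and primes denote derivatives in $s$. By Sylvester's law of inertia, $M$ has the same inertia as $\Delta$ for every $s$. Therefore $1\le|\mathcal I|\le r$, and the spectral projection $\Pi$ onto the positive eigenspace of $M$ is smooth in $s$.

We have $M'=-\frac12(RM+MR)$. Differentiating $\Pi^2=\Pi$ shows that the two diagonal blocks of $\Pi'$, relative to $\mathcal I$ and its complement, vanish. Differentiating $\Pi M=M\Pi$ gives
\begin{equation}\label{eq:Piprime}
(\Pi')_{ij}=\frac{(M')_{ij}}{\mu_i-\mu_j}=-\frac12\,\frac{\mu_i+\mu_j}{\mu_i-\mu_j}\,R_{ij}
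\qquad(i\in\mathcal I,\ j\notin\mathcal I).
\end{equation}
Define
\[
p(s)=\Tr(\Pi M)=\sum_{i\in\mathcal I}\mu_i,\qquad J_+=\int\sum_{i\in\mathcal I}\mu_i^2\,d\nu.
\]
Then $J=J_++J_-$ by \eqref{eq:resolvent}, and $p'=\Tr(\Pi M')=-\sum_{\mathcal I}\mu_iR_{ii}$.

Let $W$ have the linearly independent unit columns $R^{1/2}w_i/\sqrt{R_{ii}}$, for $i\in\mathcal I$. Then $W^\top\Delta W=\diag(\mu_i/R_{ii})$. The matrix $\Gamma=W^\top W$ is positive definite with unit diagonal, so $(\Gamma^{-1})_{ii}\ge1$. Since $W\Gamma^{-1}W^\top$ is an orthogonal projection,
\[
1=\Tr\Delta_+\ge\Tr(W\Gamma^{-1}W^\top\Delta)=\sum_{\mathcal I}(\Gamma^{-1})_{ii}\frac{\mu_i}{R_{ii}}\ge\sum_{\mathcal I}\frac{\mu_i}{R_{ii}}.
\]
By Cauchy--Schwarz, $p^2\le\bigl(\sum_{\mathcal I}\mu_iR_{ii}\bigr)\bigl(\sum_{\mathcal I}\mu_i/R_{ii}\bigr)\le-p'$. Thus
\begin{equation}\label{eq:mono}
s\longmapsto 1/p(s)-s\quad\text{is nondecreasing.}
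\end{equation}

\paragraph{Step 2: the spectral level.}
The $\mu_i$ are the min--max values of the quotient $v^\top\Delta v/v^\top(C+sI)v$. Restrict $v$ to the range of $\Delta_+$ and put $R_+=(C_++sI)^{-1}$. By Courant--Fischer, the ordered positive $\mu_i$ dominate the ordered eigenvalues of $R_+^{1/2}\Delta_+R_+^{1/2}$. Consequently,
\begin{equation}\label{eq:compress}
p(s)\ge\Tr(\Delta_+R_+)\ge\frac1{\|C_+\|+s},\qquad J_+\ge\langle\Delta_+,\Delta_+\rangle_{C_+}.
\end{equation}
So the function in \eqref{eq:mono} takes its values in $[1/p(0),\|C_+\|]$. For any $a>0$, the difference $p(s)-1/(a+s)$ is therefore bounded and $O(s^{-2})$, and hence $\nu$-integrable. By the intermediate value theorem, there is $a=a_+\in[1/p(0),\|C_+\|]$ such that
\begin{equation}\label{eq:level}
\int(p-q)\,d\nu=0,\qquad\text{where }q(s)=\frac1{a+s}.
\end{equation}
The trace $\Tr(\Delta R)=\Tr M$ is $p$ minus its counterpart for $-\Delta$. Thus \eqref{eq:integrals}, \eqref{eq:resolvent} and \eqref{eq:level} give $G=u(a_+)-u(a_-)$.

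By \eqref{eq:mono} and \eqref{eq:level}, there is $s_0\in(0,\infty)$ such that $p\ge q$ before $s_0$ and $p\le q$ after $s_0$. For any nonincreasing $h$ for which the integral exists,
\begin{equation}\label{eq:cross}
\int(p-q)h\,d\nu=\int(p-q)\bigl(h-h(s_0)\bigr)d\nu\ge0.
\end{equation}
Taking $h=p+q$ gives $\int p^2d\nu\ge\int q^2d\nu=a^{\alpha-2}$. Since $\sum_{\mathcal I}\mu_i^2\ge p^2/r$, this proves $J_+\ge a^{\alpha-2}/r$. It remains to construct $T_+$.

\paragraph{Step 3: orders $1\le\alpha<2$.}
Take $T_+=\Tr C_+^\alpha$. Then $T_++T_-\le T$ by \eqref{eq:pinch}, and $T_+\ge\|C_+\|^\alpha\ge a^\alpha$. By \eqref{eq:level} and \eqref{eq:compress},
\[
u(a)=\int\Bigl(\frac1{1+s}-p\Bigr)d\nu\le\Tr\bigl(\Delta_+u(C_+)\bigr).
\]
For $\theta>0$ this gives $a^\theta\le\Tr(\Delta_+C_+^\theta)$. For $\theta=0$ both sides of the last inequality equal one. Applying \eqref{eq:cs} to $C_+$ and $\Delta_+$, and then \eqref{eq:compress}, gives $a^{2\theta}\le J_+T_+$.

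\paragraph{Step 4: orders $0<\alpha<1$.}
In this range,
\begin{equation}\label{eq:parts}
(1-\alpha)\int\frac{d\nu}{x+s}=x^\theta,\qquad
\int sh'\,d\nu=-\alpha\int h\,d\nu.
\end{equation}
The second identity is integration by parts. It applies to each function $h$ used below, since each is $O(\log(1/s))$ at zero and $O(1/s)$ at infinity. Define
\[
Q=CR=I-sR\succeq0,\qquad z(s)=\Tr(\Pi Q)=\sum_{\mathcal I}Q_{ii},\qquad T_+=(1-\alpha)\int z\,d\nu.
\]
By \eqref{eq:parts}, $T=(1-\alpha)\int\Tr Q\,d\nu$. The positive and negative eigenspaces of $M$ are orthogonal, so $T_++T_-\le T$. The formula for $p'$ gives
\begin{equation}\label{eq:sp}
(sp)'=\sum_{\mathcal I}\mu_iQ_{ii}\le pz.
\end{equation}

We first show that $T_+\ge a^\alpha$. Apply \eqref{eq:cross} to the nonincreasing function
\[
h=-\int_0^1\frac{d\xi}{\xi p+(1-\xi)q},\qquad\text{for which }(p-q)h=\log\frac qp.
\]
With $y=-\log(sp)$, this yields $\int y\,d\nu\ge\int\log(1+a/s)\,d\nu$. By \eqref{eq:sp}, $z\ge-sy'$. Using \eqref{eq:parts}, we get
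\[
\int z\,d\nu\ge\alpha\int y\,d\nu\ge\alpha\int\log(1+a/s)\,d\nu=\int\frac{a\,d\nu}{a+s}=\frac{a^\alpha}{1-\alpha},
\]
as required.

Finally, we show that $T_+J_+\ge a^{2\theta}$. We have $(sQ)'=Q^2$, and $sR_{ij}=-Q_{ij}$ for $i\ne j$. Hence \eqref{eq:Piprime} gives
\begin{align*}
(sz)'&=\Tr(\Pi Q^2)+s\Tr(\Pi'Q)\\
&=\sum_{i,j\in\mathcal I}Q_{ij}^2+\sum_{i\in\mathcal I,\ j\notin\mathcal I}\Bigl(1+\frac{\mu_i+\mu_j}{\mu_i-\mu_j}\Bigr)Q_{ij}^2
\ \ge\ \sum_{\mathcal I}Q_{ii}^2,
\end{align*}
because the bracket equals $2\mu_i/(\mu_i-\mu_j)>0$. By \eqref{eq:parts}, it follows that
\[
T_+=\int(sz)'\,d\nu\ge\int\sum_{\mathcal I}Q_{ii}^2\,d\nu.
\]
On the other hand, \eqref{eq:parts}, \eqref{eq:level} and \eqref{eq:sp} give
\[
a^\theta=(1-\alpha)\int p\,d\nu=\int(sp)'\,d\nu=\int\sum_{\mathcal I}\mu_iQ_{ii}\,d\nu.
\]
Cauchy--Schwarz now yields $a^{2\theta}\le J_+T_+$. This completes the proof of \eqref{eq:split} and \eqref{eq:three}. \qed

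\subsection{Proof of Proposition~\ref{prop:concave}}

\paragraph{Sufficiency.}
We may assume $C_0\ne C_1$. Restrict to the range of $C_0+C_1$, on which every interior point of the segment is positive definite. Rescale $\Delta=C_1-C_0$ so that $\Tr\Delta_\pm=1$. By \eqref{eq:second} and continuity at the endpoints, it suffices to prove
\begin{equation}\label{eq:key}
TJ-\theta^2G^2\ge m_r(\alpha)\,G^2.
\end{equation}

If $\alpha>2$, then $m_r(\alpha)=0$. Since $\Tr(\Delta C^\theta)=\theta G$, inequality \eqref{eq:key} is \eqref{eq:cs}.

If $\alpha\le2$, apply Lemma~\ref{lem:two}, and define $\tau$ and $t$ by
\[
e^{2\tau}=\frac{a_+}{a_-},\qquad e^{2t}=\frac{r_+a_+}{r_-a_-}.
\]
Then $|\tau|\le|t|+\frac12\log r$. Multiplying the lower bounds for $T$ and $J$ gives
\begin{equation}\label{eq:product}
TJ\ge a_+^{2\theta}+a_-^{2\theta}+(a_+a_-)^\theta(e^{2t}+e^{-2t})
=\theta^2G^2+4(a_+a_-)^\theta\cosh^2t.
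\end{equation}
Also $G^2=4(a_+a_-)^\theta\sigma(\tau)^2$. The function $\sigma$ is odd and increasing, so
\[
\cosh^2t\ge m_r(\alpha)\,\sigma\bigl(|t|+\tfrac12\log r\bigr)^2\ge m_r(\alpha)\,\sigma(\tau)^2.
\]
This proves \eqref{eq:key}.

\paragraph{Necessity.}
Suppose $\beta>\beta_r(\alpha)$. Choose $t>0$ with $\cosh^2t<(\alpha\beta+\theta)\,\sigma(t+\frac12\log r)^2$, and define $x\in(1/2,1)$ by $x/(1-x)=e^{2t}$. Consider the $(r+1)\times(r+1)$ matrices
\begin{equation}\label{eq:Dx}
D_x=\diag\Bigl(x,\frac{1-x}r,\ldots,\frac{1-x}r\Bigr),\qquad
\Delta=\frac{dD_x}{dx}=\diag\Bigl(1,-\frac1r,\ldots,-\frac1r\Bigr).
\end{equation}
For any $\alpha>0$, direct evaluation shows that the three relations in Lemma~\ref{lem:two} are equalities for this pair, with $a_+=x$, $a_-=(1-x)/r$, $r_+=1$ and $r_-=r$. Thus \eqref{eq:product} is an equality, and $\tau=t+\frac12\log r$. The bracket in \eqref{eq:second} is then negative, so
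\begin{equation}\label{eq:convex}
\frac{d^2}{dx^2}f_{\alpha,\beta}(D_x)>0.
\end{equation}
Hence $f_{\alpha,\beta}$ is not concave on the segment $[D_0,D_1]$. \qed

\subsection{Proof of Proposition~\ref{prop:schur}}

Let $\Psi(w)=\E f_{\alpha,\beta}\bigl(\sum_iw_iZ(B_i)\bigr)$. It is finite, since the score lies in $[1,Nr]$, and it is symmetric by exchangeability. The operator $Z(B_i)-Z(B_j)$ is a difference of two positive semidefinite operators of rank at most $r$. It therefore has at most $r$ eigenvalues of each sign. By Proposition~\ref{prop:concave}, $\Psi$ is concave along the direction $e_i-e_j$.

Let $w^{(ij)}$ be $w$ with coordinates $i$ and $j$ exchanged. For $\xi\in[0,1]$,
\[
\Psi\bigl(\xi w+(1-\xi)w^{(ij)}\bigr)\ge\xi\Psi(w)+(1-\xi)\Psi(w^{(ij)})=\Psi(w).
\]
If $w$ majorizes $w'$, then $w'$ is obtained from $w$ by finitely many operations of this form \citep[Lemma~2.B.1]{moa}. Hence $\Psi(w)\le\Psi(w')$. \qed

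\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Part (i).}
The vector $(1/n,\ldots,1/n,0)$ majorizes the uniform vector on $n+1$ coordinates. Proposition~\ref{prop:schur} therefore gives $S_n\le S_{n+1}$.

For the population bound, fix $n$. For $N\ge n$, let $U_N$ be the average of $f_{\alpha,\beta}$ over the empirical covariances of all $n$-element subsets of the first $N$ batches. Apply Proposition~\ref{prop:schur} to a random permutation of these batches, with their values held fixed. This gives $U_N\le f_{\alpha,\beta}(\widehat C_N)$ for every realization. Since $U_N$ is a U-statistic with a bounded kernel, it converges almost surely to its mean $S_n$ \citep{hoeffding}.

Write $S_n=(e^{\beta h}-1)/\beta$, or $S_n=h$ if $\beta=0$. We have shown that
\[
h\le\liminf_{N\to\infty}H_\alpha(\widehat C_N)\qquad\text{almost surely.}
\]
If $\alpha>1$, the strong law of large numbers in the separable space of trace-class operators gives $\widehat C_N\to\widetilde C$ in trace norm. Then $H_\alpha(\widehat C_N)\to H_\alpha(\widetilde C)$. If $\alpha\le1$, the entropy $H_\alpha$ is nonnegative and concave, so Fatou's lemma and Jensen's inequality give
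\[
h\le\liminf_N\E H_\alpha(\widehat C_N)\le H_\alpha(\widetilde C).
\]
In both cases $h\le H_\alpha(\widetilde C)$, that is, $S_n\le f_{\alpha,\beta}(\widetilde C)$.

\paragraph{Part (ii).}
Fix $x$ as in \eqref{eq:convex}. Choose points $z_0,\ldots,z_r$ whose Gram matrix $K$ is close to the identity. Let a batch equal $(z_0,\ldots,z_0)$ with probability $x$, and $(z_1,\ldots,z_r)$ otherwise. If a fraction $y$ of the batches is of the first kind, the covariance has the same nonzero eigenvalues as $D_y^{1/2}KD_y^{1/2}$, with $D_y$ as in \eqref{eq:Dx}. Put
\[
g(y)=f_{\alpha,\beta}\bigl(D_y^{1/2}KD_y^{1/2}\bigr).
\]
This function is continuous on $[0,1]$ and smooth on $(0,1)$. Since $f_{\alpha,\beta}$ is smooth on positive definite density matrices, $g''(x)$ is continuous in $K$ near the identity. By \eqref{eq:convex}, we may choose the points so that $g''(x)>0$.

Let $Y_n$ be the fraction of the first $n$ batches that are of the first kind. Then $S_n=\E g(Y_n)$ and $f_{\alpha,\beta}(\widetilde C)=g(x)$. Moreover,
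\[
\E[Y_n\mid Y_{n+1}]=Y_{n+1},\qquad |Y_n-Y_{n+1}|\le\frac1{n+1},\qquad
\E(Y_n-Y_{n+1})^2=\frac{x(1-x)}{n(n+1)}.
\]
For small $\eta>0$, the event $|Y_{n+1}-x|>\eta$ has exponentially small probability. On its complement, expand $g(Y_n)$ to second order about $Y_{n+1}$. The linear term has conditional mean zero. Letting $n\to\infty$ and then $\eta\to0$ gives
\[
n^2(S_n-S_{n+1})\longrightarrow c:=\tfrac12\,x(1-x)\,g''(x)>0.
\]
Since $S_n\to g(x)$, summing these differences gives $S_n-g(x)\sim c/n$. \qed

\subsection{Proofs of Corollaries~\ref{cor:iid} and~\ref{cor:batch}}

For fixed $t>0$, the quantity $\sinh(\theta t)/\theta$ is even in $\theta$ and increasing in $|\theta|$. Hence $m_1(\alpha)$ is nonincreasing in $|\alpha-1|$. We need three values.
\begin{itemize}
\item If $|\theta|=1/2$, then $\cosh t=1+\sigma(t)^2/2$. Thus $m_1=\min_{\sigma>0}(1/\sigma+\sigma/2)^2=2$.
\item If $\theta=1$, then $\sinh(t+\frac12\log r)\le\sqrt r\cosh t$, and the ratio of the two sides tends to one as $t\to\infty$. Thus $m_r=1/r$.
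\item If $\theta>1$, letting $t\to\infty$ gives $m_r=0$.
\end{itemize}

The condition $\beta_1(\alpha)\ge1$ reads $m_1(\alpha)\ge2\alpha-1$. It is automatic for $\alpha\le1/2$. It holds for $1/2\le\alpha\le3/2$, where $m_1\ge2$, and it fails for $\alpha>3/2$, where $m_1\le2$. The condition $\beta_1(\alpha)\ge0$ reads $m_1(\alpha)\ge\alpha-1$. It holds for $\alpha\le2$, where $m_1\ge1$, and it fails for $\alpha>2$. Finally, $\beta_1(1)=\min_{t>0}(\cosh(t)/t)^2$ and $\beta_1(2)=0$. This proves Corollary~\ref{cor:iid}.

For batches, $\beta_r(1)\ge1$ means that $\cosh t\ge t+\frac12\log r$ for all $t>0$. This holds for $r\le2$, since $\cosh t\ge1+t^2/2\ge t+1/2$. For $r\ge3$ it fails at $t=\log(1+\sqrt2)$, where
\[
\cosh t=\sqrt2<1.42<t+\tfrac12\log3.
\]
Lastly, $\beta_r(2)=(1/r-1)/2$ is nonnegative only for $r=1$. This proves Corollary~\ref{cor:batch}. \qed

\end{appendices}

\begin{thebibliography}{99}

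\bibitem[Ben-Bassat and Raviv(1978)]{benbassat}
M.~Ben-Bassat and J.~Raviv. R\'enyi's entropy and the probability of error. \emph{IEEE Transactions on Information Theory}, 24, 1978.

\bibitem[Bhatia(1997)]{bhatia}
R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem[Bilmes et~al.(2026)]{bilmes}
J.~A. Bilmes, G.~Bhatt, and A.~M. Das. How much is a dataset worth? Scaling laws, the Vendi score, and matrix spectral functions. arXiv:2605.29448, 2026.

\bibitem[Corso et~al.(2024)]{corso}
G.~Corso, Y.~Xu, V.~De~Bortoli, R.~Barzilay, and T.~Jaakkola. Particle guidance: non-I.I.D.\ diverse sampling with diffusion models. In \emph{ICLR}, 2024.

\bibitem[Farnia et~al.(2026)]{farnia}
F.~Farnia, M.~Jalali, and A.~Ospanov. Exposing diversity bias in deep generative models: Statistical origins and correction of diversity error. arXiv:2602.14682, 2026.

\bibitem[Frenkel(2023)]{frenkel}
P.~E. Frenkel. Integral formula for quantum relative entropy implies data processing inequality. \emph{Quantum}, 7, 2023.

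\bibitem[Friedman and Dieng(2023)]{friedman}
D.~Friedman and A.~B. Dieng. The Vendi score: A diversity evaluation metric for machine learning. \emph{Transactions on Machine Learning Research}, 2023.

\bibitem[Harvey and Olver(2014)]{harvey}
N.~J.~A. Harvey and N.~Olver. Pipage rounding, pessimistic estimators and matrix concentration. In \emph{SODA}, 2014.

\bibitem[Hill(1973)]{hill}
M.~O. Hill. Diversity and evenness: A unifying notation and its consequences. \emph{Ecology}, 54, 1973.

\bibitem[Hoeffding(1961)]{hoeffding}
W.~Hoeffding. The strong law of large numbers for U-statistics. Institute of Statistics Mimeo Series 302, University of North Carolina, 1961.

\bibitem[Hu and Ye(2006)]{hu}
X.~Hu and Z.~Ye. Generalized quantum entropy. \emph{Journal of Mathematical Physics}, 47, 2006.

\bibitem[Jalali et~al.(2023)]{jalali}
M.~Jalali, C.~T. Li, and F.~Farnia. An information-theoretic evaluation of generative models in learning multi-modal distributions. In \emph{NeurIPS}, 2023.

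\bibitem[Marshall and Proschan(1965)]{marshall}
A.~W. Marshall and F.~Proschan. An inequality for convex functions involving majorization. \emph{Journal of Mathematical Analysis and Applications}, 12, 1965.

\bibitem[Marshall et~al.(2011)]{moa}
A.~W. Marshall, I.~Olkin, and B.~C. Arnold. \emph{Inequalities: Theory of Majorization and Its Applications}. Second edition, Springer, 2011.

\bibitem[Mattei and Garreau(2025)]{mattei}
P.-A. Mattei and D.~Garreau. Are ensembles getting better all the time? \emph{Journal of Machine Learning Research}, 2025.

\bibitem[Miller(1955)]{miller}
G.~A. Miller. Note on the bias of information estimates. In \emph{Information Theory in Psychology}, 1955.

\bibitem[Ospanov and Farnia(2024)]{ospanov}
A.~Ospanov and F.~Farnia. Do Vendi scores converge with finite samples? Truncated Vendi score for finite-sample convergence guarantees. arXiv:2410.21719, 2024.

\bibitem[Paninski(2003)]{paninski}
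L.~Paninski. Estimation of entropy and mutual information. \emph{Neural Computation}, 15, 2003.

\bibitem[Pasarkar and Dieng(2023)]{pasarkar}
A.~P. Pasarkar and A.~B. Dieng. Cousins of the Vendi score: A family of similarity-based diversity metrics for science and machine learning. arXiv:2310.12952, 2023.

\bibitem[Reeb and Wolf(2015)]{reeb}
D.~Reeb and M.~M. Wolf. Tight bound on relative entropy by entropy difference. \emph{IEEE Transactions on Information Theory}, 61, 2015.

\bibitem[Wu and Farnia(2026)]{wu}
Y.~Wu and F.~Farnia. Do large language models capture the diversity in their training data? arXiv:2609.02275, 2026.

\end{thebibliography}

\end{document}
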